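# Tight limits on compressing multiple feature selection solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple solution graphs summarize the equivalent solutions of a feature selection problem as the paths of a directed acyclic graph. We determine how much they can save in the worst case for linear Gaussian models with exact linear dependencies. For every $\varepsilon>0$, all sufficiently large $L$ and all $n\ge 2L$, we show that there is a model with $n$ features and solutions of size $L$ for which every such graph has size at least $\binom nL^{1-\varepsilon}$. The exponent is optimal, since the solutions can always be listed. The bound holds even if paths may repeat features and alternatives may be nested. In this model, every Markov boundary has $L$ or $L+1$ features. We show that this difference of one feature is essential for fixed $L$: if all boundaries have $L$ features and the covariances are $b$-bit integers, a graph of size $n(Lb)^{O(L^3)}$ exists. Finally, for large $L$ and $n\ge 2L$, we give models whose graphs have polynomial size, while ordered decision diagrams need size $\binom nL^{1-\varepsilon}$ under every feature ordering.

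**Keywords** Feature selection · Multiple solutions · Multiple solution graphs · Decision diagrams · Lower bounds

## 1 Introduction

When features are deterministically related, many feature sets can carry the same information about a target. Algorithms such as TIE* (Statnikov et al. 2013) and TMFBS (Borboudakis and Tsamardinos 2021) aim to report all of them. Because the resulting list can be very long, Borboudakis and Tsamardinos (2021) introduced the *multiple solution graph* (MSG), whose paths encode the solutions, together with a greedy algorithm for constructing it. They argued that an MSG may be more compact than structures tied to a feature ordering, and suggested that techniques for minimizing decision diagrams might reduce it further.

This leaves open how much compression the best possible algorithm could achieve. A counting argument shows that most families of sets cannot be compressed, but it says little about regression. A linear Gaussian model is described by $O(n^2)$ numbers, and its solutions obey the exchange laws of linear algebra. One might therefore expect them to always have a summary much smaller than the list of $\binom nL$ candidates.

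We are not aware of earlier bounds for MSGs. The closest results concern monotone arithmetic circuits. Nearly maximal lower bounds are known for sets constructed over finite fields (Gashkov and Sergeev 2012). Exponential bounds, without the optimal exponent, are known for spanning trees (Jerrum and Snir 1982; Jukna and Seiwert 2019; Chattopadhyay et al. 2021). Neither settles the question. The hard family must consist of the solutions of a real linear system, and the argument must allow a feature to occur several times on a path.

Our contributions are as follows. In Sect. 3 we give a condition under which a family of sets cannot be compressed, even with repeated features. In Sect. 4 we use Vinogradov's mean value theorem to obtain Gaussian models that satisfy it. This gives our main result: *the worst-case size of the smallest MSG over linear Gaussian models is $\binom nL^{1-o(1)}$, as $L\to\infty$ with $n\ge 2L$*. For $n=2L$ this is $2^{n-o(n)}$. In Sect. 5 we consider models in which all Markov boundaries have the same size. For fixed $L$ and integer covariances with $O(\log n)$ bits, they have MSGs of nearly linear size. In Sect. 6 we show that ordered decision diagrams have no such guarantee, and compare our results with related work.

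## 2 Preliminaries

The set of features is $\mathbf F$ and the target is $T$. Upper-case letters denote sets of features or random variables, and calligraphic letters denote families of sets. All independence statements refer to the true distribution. Table 1 lists the main notation.

**Table 1** Notation used throughout

| Symbol | Description |
|---|---|
| $n$, $L$ | number of features and solution size |
| $N$ | $\binom nL$ |
| $X_f$ | random variable of feature $f$ |
| $\mu$ | $E[T\mid\mathbf F]$ |
| $\sigma$ | size of a representation |
| $d$, $k$, $r$ | constants with $d=2k\ge4$ and $r=d(d+1)$ |

Outside Sect. 5 we assume $n\ge2L$. The notation $o(1)$ refers to $L\to\infty$, uniformly in $n$, with the constants fixed. Since $N\ge(n/L)^L\ge2^L$, we have $n=N^{o(1)}$. For $0<x\le1$, the number of subsets of $\mathbf F$ with at most $xL$ elements is at most

$$\left(\frac{en}{xL}\right)^{xL}\le N^{\varphi(x)},\qquad \varphi(x)=x\log_2(2e/x).\tag{1}$$

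Note that $\varphi(x)\to0$ as $x\to0$. We also use a consequence of Chebyshev's bounds: for every nonzero $\ell$-bit integer, some prime of magnitude $O(\ell)$ does not divide it.

### 2.1 Solutions of linear Gaussian models

In a **linear Gaussian model**, the features and the target are jointly Gaussian with mean zero. The covariance matrix may be singular.

**Definition 1** (*Boundary and Solution*) A set $S\subseteq\mathbf F$ is **sufficient** if $T\perp\mathbf F\setminus S\mid S$. It is a (Markov) **boundary** if it is sufficient and no proper subset is. It is a **solution** if it is sufficient and has minimum cardinality.

Borboudakis and Tsamardinos (2021) define the problem in terms of solutions, whereas a backward phase only guarantees a boundary. Our lower bound covers both families.

**Lemma 1** *In a linear Gaussian model, $S$ is sufficient if and only if $\mu$ lies in the span of its features. It is a boundary if and only if its features are linearly independent and $\mu$ is a combination of them with no zero coefficient.*

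*Proof* The variable $T-\mu$ is independent of $\mathbf F$, so $S$ is sufficient if its span contains $\mu$. Conversely, sufficiency implies $\mu=E[T\mid S]$, which is linear in $S$. The second claim describes the minimal sets that span a given vector. □

### 2.2 Multiple solution graphs and set circuits

**Definition 2** (*Multiple Solution Graph*) An MSG is a directed acyclic graph with one source $s$ and one sink $t$, in which every other node holds one or more feature sets. It represents the sets obtained by following a path from $s$ to $t$, choosing one set at each inner node, and taking the union. Its **size** is the number of edges plus the total number of sets held by the nodes.

A node may hold the empty set. Such nodes can be bypassed without adding nodes, although this may add edges. The graphs we construct hold only sets with at most one feature.

We describe these graphs as automata that scan the features in order and select or skip each one. Every state becomes a node holding $\emptyset$, and every transition that selects $f$ becomes a node holding $\{f\}$. Nodes on no accepting path are deleted.

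For the lower bound we allow a more general representation.

**Definition 3** (*Set Circuit*) A set circuit is an acyclic circuit with one output gate, in which every gate produces a family of sets. An input gate produces a single set. From two families $\mathcal A$ and $\mathcal A'$, an OR gate produces $\mathcal A\cup\mathcal A'$, and an AND gate produces $\{A\cup A':A\in\mathcal A,\ A'\in\mathcal A'\}$.

The sets joined by an AND gate may overlap. An MSG of size $\sigma$ gives a set circuit with at most $2\sigma$ gates: at each node, take the OR over its parents, the OR over its sets, and the AND of the two.

## 3 A lower bound for families without grids

An MSG saves space when many prefixes can be combined with many suffixes. We isolate a configuration of constant size that witnesses this.

**Definition 4** (*Grid*) Sets $A_1,\dots,A_d$ (rows) and $B_1,\dots,B_d$ (columns) form a **$d$-grid** if:

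(a) each $A_x$ has at least $r$ features that belong to no earlier row and to no column, and

(b) each $B_y$ has at least $r$ features that belong to no earlier column and to no row.

A family **contains** the grid if it contains all the sets $A_x\cup B_y$.

We will show that a family without grids cannot be compressed. The approach follows the thin-set method of Gashkov and Sergeev (2012). The additional difficulty is that prefixes and suffixes may overlap, so different choices need not give different sets.

### 3.1 Finding a grid

**Lemma 2** *Fix $\rho\in(0,1)$ and positive integers $a,u$. There is a constant $w$ such that the following holds for $L\ge2a/\rho$. Suppose that the pairs $(Y_1,S_1),\dots,(Y_w,S_w)$ satisfy $|Y_x|\le L$ and $|Y_x\setminus S_y|\ge\rho L$ for all $x<y$. Then there is a subsequence of length $u$ in which each $Y_x$ has $a$ features that belong to no later $S_y$.*

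*Proof* A uniformly random $a$-element subset of $Y_1$ avoids a given later $S_y$ with probability at least $\theta=(\rho/2)^a$. Hence some such subset avoids a $\theta$ fraction of the later sets. Keep the first index, discard the later indices outside this fraction, and repeat on those that remain. If $w$ is large enough in terms of $\theta$ and $u$, indices still remain after $u$ steps. □

We say that $S$ **nearly contains** $Y$ if $|Y\setminus S|<\rho L$. The next lemma shows that, without grids, a few prefixes and suffixes account for all the $L$-element sets that pass through a gate.

**Lemma 3** *Fix $d$ and $\rho\in(0,1)$. There is a constant $c$ such that the following holds for all sufficiently large $L$ and all $\gamma\in(0,1]$. Let $\mathcal H$ be a family of sets with sizes between $L$ and $(1+\gamma)L$, and suppose that the family $\mathcal G$ of its $L$-element members contains no $d$-grid. Let $A\cup B\in\mathcal H$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then there are subfamilies $\mathcal A^*\subseteq\mathcal A$ and $\mathcal B^*\subseteq\mathcal B$, each with at most*

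$$K=\left(2N^{\varphi(\gamma)}\right)^c$$

*members, such that every union $A\cup B$ that lies in $\mathcal G$ nearly contains a member of $\mathcal A^*\cup\mathcal B^*$.*

*Proof* Choose pairs $(A_x,B_x)\in\mathcal A\times\mathcal B$ greedily, for as long as possible, so that $S_x=A_x\cup B_x$ lies in $\mathcal G$ and nearly contains none of the previously chosen $A$'s and $B$'s. Then

$$|A_x\setminus S_y|\ge\rho L\quad\text{and}\quad|B_x\setminus S_y|\ge\rho L\qquad\text{for }x<y.\tag{2}$$

If the process stops within $K$ steps, the chosen sets are the required subfamilies. We assume that it does not, and find a grid. Let $w$ be a large constant depending on $d$ and $\rho$, and put $c=2w$.

First we find $w$ indices for which all cross unions lie in $\mathcal G$. Let $M_{xy}$ be 1 if $|A_x\cup B_y|=L$ and 0 otherwise. With $\Delta=\lfloor\gamma L\rfloor$,

$$M_{xy}=\prod_{j=1}^{\Delta}\frac{L+j-|A_x\cup B_y|}{j}.$$

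For fixed $x$, this is a polynomial of degree at most $\Delta$ in the 0/1 indicator vector of $B_y$. By (1), the rank $D$ of $M$ is at most $N^{\varphi(\gamma)}$. The matrix with entries $M_{xy}M_{yx}$ therefore has rank at most $D^2$, and its diagonal entries are 1.

Join $x\ne y$ by an edge if $M_{xy}M_{yx}=1$. An independent set in this graph gives an identity submatrix, so it has at most $D^2$ vertices. By the Ramsey bound of Erdős and Szekeres (1935), any $\binom{D^2+w-1}{w-1}\le(2D)^{2w}\le K$ vertices include a clique of size $w$. We restrict the sequence to this clique.

Next we apply Lemma 2 three times. By (2), it applies to the pairs $(A_x,S_x)$ with $a=r$, and then to the pairs $(B_x,S_x)$ with $a=r$. As all $S_x$ have the same size, (2) also gives $|S_y\setminus S_x|\ge\rho L$ for $x<y$. Thus it applies to the pairs $(S_x,S_x)$ in reverse order, with $a=2r$. For large enough $w$, we are left with $3d$ indices such that:

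(i) each $A_x$, and each $B_x$, has $r$ features that belong to no later $S_y$, and

(ii) each $S_y$ has $2r$ features that belong to no earlier $S_x$.

For each of the last $2d$ indices, either $A_y$ or $B_y$ contains $r$ of the features in (ii). The same alternative holds for $d$ of them, and by symmetry we may assume that it is $B_y$. Take these sets $B_y$ as columns. As rows, take the sets $A_x$ of the first $d$ indices, in reverse order. By (i) and (ii) they form a grid. All its unions lie in $\mathcal G$ because the indices form a clique, which is a contradiction. □

### 3.2 Counting the represented sets

**Theorem 1** *For every $d$ and $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $L$ and $n\ge2L$. Suppose that a set circuit with $\sigma$ gates produces only sets with sizes between $L$ and $(1+\gamma)L$ at its output. If the family $\mathcal G$ of the $L$-element output sets contains no $d$-grid, then $|\mathcal G|\le\sigma N^\varepsilon$.*

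*Proof* Choose $\rho\le1/6$ with $\varphi(6\rho)\le\varepsilon/3$. Let $c$ be given by Lemma 3, and choose $\gamma$ with $3c\,\varphi(\gamma)\le\varepsilon/3$.

Let $\mathcal H$ be the output family. For a gate $g$, let $\mathcal A_g$ be the family it produces, and let

$$\mathcal B_g=\{B\subseteq\mathbf F: A\cup B\in\mathcal H\text{ for all }A\in\mathcal A_g\}.$$

Lemma 3 gives subfamilies $\mathcal A_g^*$ and $\mathcal B_g^*$. For an input gate we take $\mathcal A_g^*=\mathcal A_g$.

Fix $S\in\mathcal G$ and a derivation tree for it. This tree is obtained by unfolding the circuit and keeping one input of each OR gate and both inputs of each AND gate, so that $S$ is the union of the leaves. Consider a tree node with gate $g$. Let $A$ be the union of the leaves in its subtree, and $B$ the union of the other leaves. Then $A\in\mathcal A_g$. The subtree can be replaced by any other derivation at $g$, so $B\in\mathcal B_g$. Hence $S=A\cup B$ nearly contains a member of $\mathcal A_g^*$ or of $\mathcal B_g^*$. Call the node *low* if $S$ nearly contains a member of $\mathcal A_g^*$. All leaves are low.

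We now assign to $S$ a set $S'\in\mathcal H$ with $|S'\setminus S|<3\rho L$. If the root is low, let $S'$ be the set that witnesses this. Otherwise, some node is not low while all its children are. Let $g$ be its gate. Then $S$ nearly contains some $B'\in\mathcal B_g^*$. The union $A'$ of the witnesses of its one or two children belongs to $\mathcal A_g$, so we can take $S'=A'\cup B'$.

There are at most $K+\sigma\max(2K^2,K^3)\le2\sigma K^3$ possible sets $S'$. Since $|S'|\ge|S|$, we also have $|S\setminus S'|<3\rho L$. Thus $S$ is determined by $S'$ and a symmetric difference with fewer than $6\rho L$ elements. By (1),

$$|\mathcal G|\le2\sigma K^3N^{\varphi(6\rho)}\le2^{3c+1}\sigma N^{2\varepsilon/3}\le\sigma N^\varepsilon$$

for large $L$. □

## 4 A Gaussian model whose solutions cannot be compressed

It remains to find a model with almost $N$ solutions and no grid. The solutions will be the $L$-element sets that satisfy one polynomial equation. The polynomial takes few values, so some value is taken very often. We will show that a grid nevertheless requires too many coincidences.

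### 4.1 The model

Give each feature $f$ a positive integer label $\alpha_f$. For a set $Y$ of features, define

$$H_Y(z)=\prod_{f\in Y}\frac1{1-\alpha_fz}=\sum_{i\ge0}h_i(Y)z^i.$$

Thus $h_i(Y)$ is the sum of all monomials of degree $i$ in the labels of $Y$. Let $Z_0,\dots,Z_L$ and $\xi$ be independent standard normal variables, and let $\lambda$ be an integer. The model is

$$X_f=\sum_{j=0}^{L-1}\alpha_f^jZ_j+\alpha_f^{L-1+d}Z_L,\qquad T=Z_{L-1}+\lambda Z_L+\xi.\tag{3}$$

With $d=1$, this would be a known encoding of subset sums by a modified moment curve (Erickson 1999). Such a family can be summarized by tracking partial sums, which is why we need large $d$.

**Lemma 4** *Suppose that the labels are distinct. In model (3), no set with fewer than $L$ features is sufficient, and every set with more than $L$ features is sufficient. A set $S$ with $L$ features is sufficient if and only if $h_d(S)=\lambda$.*

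*Proof* By Descartes' rule of signs, a nonzero polynomial with at most $L+1$ terms has at most $L$ positive roots. Hence any $L+1$ features span $Z_0,\dots,Z_L$. It follows that they are sufficient and that $\mu=Z_{L-1}+\lambda Z_L$.

The equation $\sum_{f\in S}\beta_fX_f=\mu$ requires

$$\sum_f\beta_f\alpha_f^j=0\quad(0\le j\le L-2),\qquad\sum_f\beta_f\alpha_f^{L-1}=1.\tag{4}$$

This Vandermonde system has no solution if $|S|<L$, and exactly one if $|S|=L$. In the latter case, the series $\sum_f\beta_f/(1-\alpha_fz)$ has lowest term $z^{L-1}$. Multiplying it by $\prod_f(1-\alpha_fz)$ gives a polynomial of degree at most $L-1$, which must then be $z^{L-1}$. So the series equals $z^{L-1}H_S(z)$, and

$$\sum_f\beta_f\alpha_f^{L-1+d}=h_d(S).\tag{5}$$

The remaining equation, for the coefficient of $Z_L$, is therefore $h_d(S)=\lambda$. □

### 4.2 Random labels produce no grid

In this section, the labels are independent and uniform in $\{1,\dots,m\}$, and series are taken modulo $z^{d+1}$. The series with constant term 1 form a real affine space $\mathbb A$ of dimension $d=2k$.

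We use the critical case of **Vinogradov's mean value theorem** (Bourgain et al. 2016). For fixed $d\ge4$ and $\eta>0$, with $r=d(d+1)$, the system

$$a_1^i+\dots+a_{r/2}^i=b_1^i+\dots+b_{r/2}^i\qquad(1\le i\le d)$$

has $O(m^{r/2+\eta})$ solutions with all entries in $\{1,\dots,m\}$.

**Lemma 5** *Let $m$ be sufficiently large in terms of $d$, and put $q=m^{-k^2/2}$. Fix a set $Y$ of $r$ features, a series $C\in\mathbb A$, and an affine subspace $W\subseteq\mathbb A$ of dimension at most $k$. Then $P(C\,H_Y\in W)\le q$.*

*Proof* Multiplication by $C$ is an affine bijection of $\mathbb A$, so we may assume $C=1$. Let $\pi_i=\sum_{f\in Y}\alpha_f^i$ and $\pi=(\pi_1,\dots,\pi_d)$. Splitting $Y$ into halves writes $\pi$ as a sum of two independent copies of a vector $\pi'$. By the Cauchy–Schwarz inequality and the mean value theorem with $\eta=1/2$, every vector $v$ satisfies

$$P(\pi=v)\le\sum_uP(\pi'=u)^2=O\left(m^{-r/2+1/2}\right).$$

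The subspace $W$ is defined by at least $k$ independent affine equations. Putting them in echelon form gives a set $I\subseteq\{1,\dots,d\}$ of at least $k$ indices such that, on $W$, each $h_i$ with $i\in I$ is determined by $h_1,\dots,h_{i-1}$. By Newton's identities, $ih_i=\sum_{j=1}^i\pi_jh_{i-j}$, the vectors $(h_1,\dots,h_i)$ and $(\pi_1,\dots,\pi_i)$ determine each other. Thus, if $H_Y\in W$, each $\pi_i$ with $i\in I$ is determined by the preceding power sums.

Every other $\pi_i$ has at most $rm^i$ possible values. As $1+\dots+d=r/2$ and $\sum_{i\in I}i\ge k(k+1)/2$, at most $r^dm^{r/2-k(k+1)/2}$ vectors $\pi$ are possible. Their total probability is $O(m^{1/2-k(k+1)/2})$. Since $k\ge2$, this is at most $q$ for large $m$. □

**Lemma 6** *Let $m=\lceil N^{12/k^2}\rceil$. With probability $1-o(1)$, the labels are distinct, and there is no $\lambda$ for which the family $\{S:|S|=L,\ h_d(S)=\lambda\}$ contains a $d$-grid.*

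*Proof* Two labels coincide with probability at most $n^2/m=o(1)$.

Fix a grid whose rows and columns have at most $L$ features. We bound the probability that $h_d(A_x\cup B_y)$ is the same for all $x$ and $y$. Fix $r$-element sets $R_x\subseteq A_x$ and $R'_y\subseteq B_y$ that witness Definition 4. These $2d$ sets are pairwise disjoint. Let $R=R_1\cup\dots\cup R_d$. Since $R$ meets no column,

$$H_{A_x\cup B_y}=U_xV_{xy},\qquad\text{where }U_x=H_{A_x\cap R},\quad V_{xy}=H_{(A_x\cup B_y)\setminus R}.$$

First reveal the labels outside the $2d$ witness sets, and then those of $R'_1,\dots,R'_d$ in order. By condition (b), $V_{xy}$ equals $H_{R'_y}$ times a series that is known before $R'_y$ is revealed.

Call row $x$ *flat* if the affine hull of $V_{x1},\dots,V_{xd}$ has dimension less than $k$. In a flat row, at most $k-1$ of the indices $y\ge2$ increase the dimension. So for at least $k$ of them, the hull of the preceding series has dimension less than $k$ and contains $V_{xy}$. By Lemma 5, each such event has conditional probability at most $q$. Hence some row is flat with probability at most $d\,2^dq^k$.

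Suppose now that no row is flat. Let $\langle U,V\rangle$ be the coefficient of $z^d$ in $UV$. This is a nondegenerate bilinear form on the $(d+1)$-dimensional space of all series. If $h_d$ is constant on the grid, then $U_x$ belongs to

$$W_x=\{U\in\mathbb A:\langle U,V_{xy}-V_{x1}\rangle=0\text{ for all }y\}.$$

The differences $V_{xy}-V_{x1}$ span at least $k$ dimensions, so their orthogonal complement has dimension at most $k+1$. As $\mathbb A$ is a hyperplane that misses the origin, $W_x$ is empty or has dimension at most $k$.

Reveal $R_1,\dots,R_d$ in order. All the sets $W_x$ are already known. By condition (a), $U_x$ equals $H_{R_x}$ times a series that is known before $R_x$ is revealed. By Lemma 5, the probability that $U_x\in W_x$ for every $x$ is at most $q^d$.

In total, $h_d$ is constant on the grid with probability at most $(d\,2^d+1)q^k=O(N^{-6k})$. There are at most $((L+1)N)^{2d}=N^{4k+o(1)}$ grids to consider, so a union bound completes the proof. □

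### 4.3 The lower bound

**Theorem 2** *For every $\varepsilon>0$ there are $\gamma>0$ and $L_0$ such that, for all $L\ge L_0$ and $n\ge2L$, some linear Gaussian model with $n$ features has the following properties.*

*(a) Its covariances are integers with $O(L^2\log n)$ bits.*

*(b) It has at least $N^{1-\varepsilon}$ solutions, each with $L$ features. Every boundary has $L$ or $L+1$ features.*

*(c) A set circuit with $\sigma$ gates that outputs only sufficient sets with at most $(1+\gamma)L$ features outputs at most $\sigma N^\varepsilon$ solutions.*

*In particular, every MSG that represents its solutions, or its boundaries, has size at least $N^{1-3\varepsilon}$.*

*Proof* Choose $k\ge2$ with $24/k<\varepsilon$, and take labels that satisfy Lemma 6. On sets with $L$ features, $h_d$ takes positive integer values not exceeding

$$(Lm)^d=N^{24/k+o(1)}\le N^\varepsilon.$$

Let $\lambda$ be its most frequent value, and consider model (3). Lemma 4 gives (b). Part (a) follows from (3) and $\log m=O(L\log n)$.

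In (c), all output sets have at least $L$ features by Lemma 4. Those with exactly $L$ are solutions, so they contain no $d$-grid, and Theorem 1 applies. Finally, take $L_0\ge1/\gamma$, so that (c) covers all boundaries. An MSG for either family then has size at least $N^{1-2\varepsilon}/2\ge N^{1-3\varepsilon}$. □

Listing the solutions gives an MSG of size $O(N)$, so *the exponent cannot be improved*. By (c), omitting solutions does not help either. A graph whose paths are all boundaries encodes at most $2N^\varepsilon$ solutions per unit of size.

### 4.4 Why the size of the represented sets matters

The size restriction in (c) cannot be dropped. To see this, choose $p_0=O(L\log n)$ such that the product of the primes up to $p_0$ exceeds $(Lm)^d$. For a set $S$ with $L$ features,

$$h_d(S)=\lambda\quad\Longleftrightarrow\quad h_d(S)\equiv\lambda\pmod p\ \text{ for all primes }p\le p_0.\tag{6}$$

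Let $\mathcal D_p$ be the automaton that records the number of selected features, up to $L$, and the values $h_1,\dots,h_d$ of the selected set modulo $p$. Selecting $f$ multiplies the stored series by $(1-\alpha_fz)^{-1}$. This automaton has size $O(nLp^d)$.

Let $\mathcal D_p$ accept the $L$-element sets with $h_d\equiv\lambda\pmod p$, and connect these automata in series. If a path chooses the same set in all of them, that set is a solution by (6). Otherwise the union has more than $L$ features and is sufficient. The resulting MSG has polynomial size, represents every solution, and represents only sufficient sets. However, its paths can contain many redundant features.

## 5 Compression when all boundaries have the same size

Borboudakis and Tsamardinos (2021) assume that forward–backward selection returns a solution. If this holds regardless of the order in which dependent candidates are tried, then all boundaries have the same size.

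Indeed, let $S$ be a boundary and $S'$ a proper subset of it. The residual of $\mu$ after regression on $S'$ is a nonzero element of the span of $S$, so it is correlated with some feature in $S\setminus S'$. A forward phase that prefers the features of $S$ therefore selects exactly $S$, and the backward phase removes nothing.

We now show that equal sizes guarantee compression. The idea is to reduce the model modulo small primes, where few states are needed. An arbitrary reduction can create false solutions, so we use one that preserves the total rank.

### 5.1 Reduction modulo small primes

Assume that all covariances are integers of absolute value at most $2^b$, where $b\ge2$. Every nonzero integer combination of the features then has variance at least 1. These combinations therefore form a lattice in the span of the features.

Fix a basis of this lattice, with $\ell$ elements. In this basis, the features are integer vectors $v_f$ that generate $\mathbb Z^\ell$, and $\mu$ is a rational vector. Call a prime $p$ **admissible** if it divides no denominator of $\mu$. We write $\bar v_f$ and $\bar\mu$ for the reductions modulo $p$.

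**Definition 5** (*$p$-Boundary*) For an admissible prime $p$, a set $S$ is a $p$-boundary if the vectors $\bar v_f$, $f\in S$, are linearly independent over $\mathbb F_p$, and $\bar\mu$ is a combination of them with no zero coefficient.

**Lemma 7** *(a) Every $p$-boundary is contained in a boundary. (b) Every boundary with $L\ge1$ features is a $p$-boundary for some admissible prime $p=O(L^2(b+\log L))$.*

*Proof* (a) The vectors $\bar v_f$ span $\mathbb F_p^\ell$, so a $p$-boundary $S$ extends to a set $J$ of features that is a basis modulo $p$. The determinant of $J$ is not divisible by $p$. Thus $J$ is also a real basis, and the coefficients of $\mu$ in it reduce modulo $p$ to those of $\bar\mu$. The features with nonzero real coefficients include $S$, and they form a boundary by Lemma 1.

(b) Let $\Sigma_S$ be the covariance matrix of a boundary $S$. By Cramer's rule, the coefficients of $\mu$ on $S$ are $D_f/D$, where $D=\det\Sigma_S$. The integers $D$ and $D_f$ are nonzero and have absolute value at most $(L2^b)^L$. So some prime $p=O(L^2(b+\log L))$ does not divide their product. This prime is admissible, and no coefficient vanishes modulo $p$.

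For independence, suppose that $\sum_{f\in S}a_fv_f\in p\mathbb Z^\ell$ for an integer vector $a$. Taking covariances with the features of $S$ gives $\Sigma_Sa\equiv0\pmod p$. Since $p$ does not divide $D$, we get $a\equiv0\pmod p$. □

### 5.2 Ordering the features

We use two known facts about a connected matroid. In this subsection, a circuit is a minimal dependent set.

1. For any element $e$, every circuit that avoids $e$ is contained in the union of two circuits that contain $e$ (Lehman 1964; see Oxley 2011, Sect. 4.3).
2. After a largest circuit is contracted, every circuit is strictly smaller than it (due to Seymour; see Ding et al. 1995).

The second fact is the usual way of bounding matroid depth by circuit size (DeVos et al. 2020). We use it to obtain an ordering.

**Lemma 8** *Suppose that the largest $p$-boundary has $L\ge1$ features. There is an ordered set of features that contains every $p$-boundary and has the following property. If $P_j$ is the span over $\mathbb F_p$ of its first $j$ vectors, and $Q_j$ is the span of the remaining ones, then $\dim(P_j\cap Q_j)\le2L^2$ for all $j$.*

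*Proof* Consider the matroid of the vectors $\bar v_f$ and $\bar\mu$, and keep the connected component of $\bar\mu$. The circuits through $\bar\mu$ are exactly the $p$-boundaries with $\bar\mu$ added. By the first fact, all circuits in this component have at most $2L$ elements.

For a matroid on $E$, put $\kappa(Y)=\operatorname{rk}(Y)+\operatorname{rk}(E\setminus Y)-\operatorname{rk}(E)$. We claim that, if all circuits have at most $c$ elements, there is an ordering in which every initial segment has $\kappa\le c(c-1)/2$.

For $c\le1$, all components are single elements and $\kappa=0$. For larger $c$, order the components one after another. An initial segment splits at most one of them, so it suffices to treat a connected matroid with at least two elements. Put a largest circuit $C$ first. By the second fact and induction, the contraction by $C$ has an ordering with $\kappa\le(c-1)(c-2)/2$, which we use for the remaining elements. An initial segment inside $C$ has $\kappa\le\operatorname{rk}(C)\le c-1$. For a longer segment, $\kappa$ exceeds its value in the contraction by at most $\operatorname{rk}(C)$. This proves the claim.

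For vectors, $\kappa(Y)$ is the dimension of the intersection of the two spans. Apply the claim with $c=2L$ and remove $\bar\mu$, which can only shrink these spans. □

### 5.3 Constructing the graph

**Theorem 3** *Consider a linear Gaussian model with integer covariances of absolute value at most $2^b$, where $b\ge2$, whose largest boundary has $L\ge1$ features. The boundaries with exactly $L$ features have an MSG of size $n(Lb)^{O(L^3)}$ in which no path repeats a feature. If all boundaries have the same size, this MSG represents exactly the solutions.*

*Proof* Since no boundary has more than $L$ features, Lemma 7(a) shows that every $p$-boundary has at most $L$ features, and that one with exactly $L$ is a boundary. By Lemma 7(b), it suffices to represent the $L$-element $p$-boundaries for each admissible $p=O(L^2(b+\log L))$ that has any, and to connect the graphs in parallel.

Fix such a prime and scan the features in the order of Lemma 8. After $j$ features, a state is a triple $(i,y,U)$, where:

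- $i$ is the number of selected features,
- $y$ is $\bar\mu$ minus the chosen linear combination of them, and
- $U$ is the intersection of their span with $Q_j$.

The initial state is $(0,\bar\mu,\{0\})$. Let $v$ be the next vector. Skipping it leads to $(i,y,U\cap Q_{j+1})$. If $i<L$ and $v\notin U$, it can be selected with any coefficient $a\ne0$, which leads to

$$\bigl(i+1,\ y-av,\ (U+\operatorname{span}(v))\cap Q_{j+1}\bigr).$$

A transition is kept only if the new value of $y$ lies in $Q_{j+1}$. At the end, we accept if $i=L$.

Because $v\in Q_j$, it lies in the span of the selected vectors exactly when it lies in $U$. For the same reason, after $v$ is selected, their span meets $Q_j$ in $U+\operatorname{span}(v)$. So the updates are correct and the selected vectors remain independent. At the end $Q_j=\{0\}$, and hence $y=0$. Every accepted set is thus an $L$-element $p$-boundary. Conversely, each such set is accepted by choosing its own coefficients, since $y$ is then always a combination of later vectors.

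It remains to count states. Put $\omega=2L^2$. The vector $y$ lies in $(\bar\mu+P_j)\cap Q_j$, which has at most $p^\omega$ elements. The space $U$ is spanned by at most $L$ vectors of $P_j\cap Q_j$, so it has at most $p^{\omega L}$ possible values. Each state has at most $p$ transitions. The size is therefore $O(nL\,p^{\omega(L+1)+1})$, and summing over the primes gives the bound. □

Fix a large $L$ and let $n$ grow, with covariances of $O(\log n)$ bits. If all boundaries have $L$ features, size $n(\log n)^{O(1)}$ always suffices. If they may have $L$ or $L+1$ features, size $\Omega(n^{(1-3\varepsilon)L})$ can be necessary. *The contrast also appears within a single model*: in Theorem 2, the boundaries with $L+1$ features have a nearly linear summary, while those with $L$ features have essentially none.

## 6 Comparison with other representations

### 6.1 Relation to decision diagrams

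Borboudakis and Tsamardinos (2021) considered three alternatives to MSGs: ordered binary decision diagrams (Bryant 1986), zero-suppressed diagrams (Minato 1993), and acyclic deterministic automata that read each set as a sorted string. We call all three **ordered diagrams**. The next theorem shows that MSGs can outperform them by almost the largest possible margin.

**Theorem 4** *For every $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $L$ and $n\ge2L$. There is a linear Gaussian model with $n$ features in which all boundaries have $L$ features, and:*

*(a) its solutions have an MSG of size at most $n(L\log n)^c$, in which no path repeats a feature;*

*(b) under every feature ordering, an ordered diagram that decides which $L$-element sets are solutions has at least $N^{1-4\varepsilon}$ nodes.*

*Proof* Take the labels and the value $\lambda$ from Theorem 2, and define

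$$X_f=\sum_{j=0}^{L-2}\alpha_f^jZ_j+\left(\alpha_f^{L-1+d}-\lambda\alpha_f^{L-1}\right)Z_{L-1},\qquad T=Z_{L-1}+\xi.$$

A combination of features that equals $Z_{L-1}$ must satisfy the homogeneous equations in (4), so it uses at least $L$ features. For a set $S$ with exactly $L$, their solutions are the multiples of the vector $\beta$ from Lemma 4. By (5), $\sum_f\beta_fX_f=(h_d(S)-\lambda)Z_{L-1}$. So $S$ spans $Z_{L-1}$ exactly when $h_d(S)\ne\lambda$.

Such a set exists, because exchanging one label for a different one changes $h_d$. Hence $\mu=Z_{L-1}$. The features span at most $L$ dimensions, so the boundaries are exactly the $L$-element sets with $h_d(S)\ne\lambda$.

For (a), let the automaton $\mathcal D_p$ of Sect. 4.4 accept the $L$-element sets with $h_d\not\equiv\lambda\pmod p$. Connect these automata in parallel for $p\le p_0$. By (6), the result represents exactly the solutions, and its size is $O(nLp_0^{d+1})$.

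For (b), an ordered diagram with $\sigma$ nodes can be simulated by a deterministic automaton that reads the $n$ membership bits in order. Its state is the current node of the diagram, or an additional rejecting state. Add a counter, and accept the sets that have $L$ features and are rejected by the diagram. This gives an MSG of size $O(nL\sigma)$ for the solutions of model (3). By Theorem 2 and $nL=N^{o(1)}$, we get $\sigma\ge N^{1-4\varepsilon}$. □

### 6.2 Related methods

**Monotone arithmetic circuits** for multilinear polynomials correspond to set circuits that only join disjoint sets. Gashkov and Sergeev (2012) obtained bounds of the form $2^{n-o(n)}$ for them from sets that contain no large sumsets. Jukna (2016) studied circuits in which repeated variables are identified, and showed that repetition can give exponential savings. This is why we treat overlaps explicitly. Relative to these works, Theorem 1 handles overlaps and slightly larger sets, and Sect. 4 obtains a nearly maximal bound for the sparsest solutions of a real linear system.

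**Spanning trees** are the solutions of a Gaussian model with one feature $Z_u-Z_v$ per edge of a connected graph and a generic $\mu$ in their span. Jukna and Seiwert (2019) proved exponential lower bounds for this family. For directed spanning trees, Chattopadhyay et al. (2021) strengthened the bound of Jerrum and Snir (1982) to $2^{\Omega(n)}$, where $n$ is the number of edges. These results do not give the optimal exponent and do not allow repeated features.

**Decision diagrams for matroids** were studied by Emoto et al. (2024), who proved upper bounds for several classes. The solutions in Theorem 4 are the bases of a matroid represented over the rationals. For $n=2L$, the theorem thus shows that such bases can require diagrams of size $2^{n-o(n)}$ under every ordering. Bounds of this strength were known for other Boolean functions (Savický and Žák 2000), but to our knowledge not for these matroids. The states used in Theorem 3 follow the standard trellis construction for linear codes (see Kashyap 2008), and testing an integer modulo small primes is also standard. Lemma 7 is what makes these tools sound for the largest boundaries of a real model.

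## 7 Conclusion

We determined the worst-case exponent of multiple solution graphs for linear Gaussian models as the solution size grows. No compression algorithm can guarantee a graph substantially smaller than the list of all candidate sets. When all boundaries have the same fixed size and the covariances are integers with logarithmically many bits, graphs of nearly linear size always exist. Ordered decision diagrams can remain almost as large as the list even for models with boundaries of equal size.

Our results concern exact independence in the true distribution, and we did not study equivalence tests on finite samples. The hard models are obtained by a probabilistic argument, and they require large $L$ and large coefficients, so they do not predict the behavior on a particular dataset. Theorem 3 bounds the size of the graph, not the time needed to construct it, and is useful only when $L$ is small relative to $n$. It remains open to determine the exact exponent for each small $L$, and whether Theorem 3 extends to arbitrary real covariances.
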